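# A (1+ε, POLYLOGARITHMIC) BICRITERIA APPROXIMATION FOR THE MOST VITAL EDGES BETWEEN MANY PAIRS IN UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an undirected network with $n$ nodes, edge capacities, edge removal costs, $r$ source–sink pairs and a threshold $k>0$. Let OPT be the least cost of an edge set whose removal brings the maximum flow of every pair down to at most $k$. For every $0<\varepsilon\le 1$, we find in polynomial time an edge set of cost $O(\varepsilon^{-4}\log^6(2r)\log^3 n)\cdot\mathrm{OPT}$ whose removal brings all these flows down to at most $(1+\varepsilon)k$. With uniform capacities, this is the multi-route cut problem with arbitrary costs. For general $k$, the earlier polylogarithmic approximations known to us exceed the threshold by a factor $O(\log r)$, or by a factor of about 2 in time $n^{O(k)}$. For unit capacities and an integer $k\ge1$, our algorithm can also meet the threshold exactly, with ratio $O(k^4\log^6(2r)\log^3 n)$. This ratio is polylogarithmic for every fixed $k$.

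**Keywords:** Most Vital Edges, Multi-Route Cut, Uniform Capacities, Approximation Algorithm.

**MSC:** 90B10, 90C27, 68W25.

## 1. INTRODUCTION

Let $G=(N,E)$ be an undirected network with $n$ nodes and $m$ edges, where parallel edges are allowed. Each edge $e$ has a *capacity* $u_e>0$ and a *removal cost* $c_e>0$. We are also given $r$ distinct pairs of nodes $\{s_i,t_i\}$ and a *threshold* $k>0$. All data are rational. Write $\lambda_H(s,t)$ for the maximum flow value between $s$ and $t$ in a subnetwork $H$. We look for a set $F\subseteq E$ such that

$$\lambda_{G-F}(s_i,t_i)\le k,\qquad i=1,\dots,r. \tag{1}$$

A cheapest such set is a set of *most vital edges* for the pairs, and its cost is denoted by OPT.

Ghiyasvand [9] contrasts two ways of weakening a network. One removes its most vital arcs. The other lowers a common capacity $U$ to $U-\tau$ on all arcs, which gives the *τ-network*. He shows that the critical value of $\tau$ is easy to compute. Choosing several arcs to remove is an old problem [16] and a much harder one. Even for one pair, a polylogarithmic approximation would give one for the densest subgraph problem with a prescribed number of nodes [7, 11].

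In this paper, we show that the two operations together are tractable in undirected networks, for any number of pairs. For every $0<\varepsilon\le1$, we compute in polynomial time a set $R\subseteq E$ with

$$\lambda_{G-R}(s_i,t_i)\le(1+\varepsilon)k\ \text{ for all } i,\qquad c(R)=O\big(\varepsilon^{-4}\log^6(2r)\log^3 n\big)\cdot \mathrm{OPT}. \tag{2}$$

When all capacities equal $U$, the choice $\varepsilon=\tau/U$ makes $R$ satisfy (1) in the τ-network.

For unit capacities and an integer $k$, problem (1) is known as the *$(k+1)$-route cut problem*. Polylogarithmic approximations for arbitrary costs were given for $k=1$ by Chekuri and Khanna [5] and by Barman and Chawla [2], and for $k=2$ by Kolman and Scheideler [13]. General $k$ was treated by Chuzhoy, Makarychev, Vijayaraghavan and Zhou [8]. The table compares their results for unit capacities and arbitrary costs with ours.

| | Flow left | Cost ratio | Time |
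|---|---|---|---|
| [8] | $O(k\log r)$ | $O(\log^3 r)$ | polynomial |
| [8] | about $2k$ | $O(\log^{2.5}r\,\log\log r)$ | $n^{O(k)}$ |
| Theorem 13 | $(1+\varepsilon)k$ | $O(\varepsilon^{-4}\log^6(2r)\log^3 n)$ | polynomial |
| Corollary 14 | $k$ | $O(k^{4}\log^6(2r)\log^3 n)$ | polynomial |

The factor $1+\varepsilon$ was obtained in [8] for a single pair, and for many pairs when all costs are equal. Guruganesh, Sanità and Swamy [11] improved the ratio for equal costs, and gave bicriteria algorithms for the case in which the pairs are all the pairs of a terminal set. For arbitrary costs and pairs, we know of no earlier polynomial time algorithm with a polylogarithmic ratio that exceeds a general threshold by only a constant factor. Nor do we know of one that meets a fixed threshold $k\ge3$ exactly. Our powers of the logarithm are larger than those in [8, 11], so their ratios remain better in the special cases just mentioned. Directed networks are not covered here.

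Four sections follow. Section 2 collects known results and describes the obstacles in the method of [8]. Section 3 shows how to find a cut that separates many pairs while almost respecting a budget. Section 4 shows that many cuts can share a few outer parts. Section 5 presents the algorithm and proves (2).

The problem arises whenever the vulnerability of a transport or communication network is assessed for several connections at once. Suppose that a carrier has hired the same space on every link, and that links differ in how hard they are to disrupt. The carrier wants to know how cheaply a whole list of shipments could be made undeliverable. Corollary 15 estimates this cost, at the price of a small uniform decrease in the hired space.

## 2. PRELIMINARIES

### 2.1. *Cuts and truncated capacities*

For $S\subseteq N$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and $E[S]$ the set of edges with both ends in $S$. For a function $w$ and a set $Q$, let $w(Q)$ be the sum of $w$ over $Q$. Given edge weights $w$, the *weight of the cut* $S$ is $w(\delta(S))$. A set *separates* a pair if it contains exactly one of its two nodes. A pair is *inside* a set if the set contains both. A family of sets is *laminar* if any two members are disjoint or nested.

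Section 5 fixes numbers $\theta_j=2^j\theta_0>0$. The *truncated capacities* are

$$w_j(e)=\min\{u_e,\ c_e/\theta_j\}.$$

An edge is *$j$-cheap* if $c_e<\theta_ju_e$. An edge that is not $j$-cheap has $w_j(e)=u_e$. For all $Q,F\subseteq E$, the definitions give

$$c(\{e\in Q: e\text{ is }j\text{-cheap}\})\le\theta_j\,w_j(Q), \tag{3}$$

$$w_j(Q)\le u(Q\setminus F)+c(Q\cap F)/\theta_j. \tag{4}$$

### 2.2. *Four known results*

In Theorems 1–3, the graph is undirected and has nonnegative edge weights $w$.

**Theorem 1** (Gomory and Hu [10]). One can compute in polynomial time a laminar family that contains, for every two nodes, a minimum weight cut separating them.

The family consists of the subtrees of a rooted Gomory–Hu tree.

**Theorem 2** (Leighton and Rao [14]). Let $\mu\ge0$ be node weights that are positive on $p\ge2$ nodes. Among the sets $A$ with positive denominator, the ratio $w(\delta(A))/\min\{\mu(A),\mu(N\setminus A)\}$ can be minimized within a factor $O(\log p)$ in polynomial time.

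For a tree $T$ on the node set $N$ and an edge $f$ of $T$, let $C_f$ be the weight of the cut formed by a component of $T-f$. Let $\delta_T(S)$ be the set of tree edges with exactly one end in $S$.

**Theorem 3** (Räcke [15]; see [17, Chapter 15]). There is $\alpha=O(\log n)$, $\alpha\ge1$, such that one can compute in polynomial time an explicit probability distribution on trees $T$ with node set $N$ for which, for every $S\subseteq N$, the expected value of $\sum_{f\in\delta_T(S)}C_f$ is at most $\alpha\,w(\delta(S))$.

For a disconnected graph, the trees of the components are joined by edges with $C_f=0$.

**Theorem 4** (Khuller, Moss and Naor [12]). Given sets with costs and a budget, one can select in polynomial time sets within the budget that cover at least half as many elements as the best selection within the budget.

### 2.3. *The idea of Chuzhoy, Makarychev, Vijayaraghavan and Zhou*

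The algorithms of [8] for arbitrary costs repeatedly find a cut, keep its most expensive edges and remove the others. The cut is chosen so that the cost per separated pair is small. The polynomial time version finds it with truncated weights, a device related to the Lagrangian method of [3]. We take from [8] the truncation, the greedy use of cuts, and the use of a laminar family in the analysis.

The threshold is exceeded for two reasons. First, the subroutine that finds the cut overshoots its budget by a logarithmic factor. Section 3 removes this loss. Second, an optimal solution may use the same removed edges in a long chain of cuts, each of which separates few pairs. Then no single cut is economical unless it may keep $2k$ edges, as Example 1 shows. We overcome this by paying separately for the part of a cut near its pair and for the parts far away. By Section 4, the far parts can be shared.

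## 3. SEPARATING MANY PAIRS WITHIN A BUDGET

The next theorem exceeds the budget by only a factor $1+\eta$, and loses instead in the number of pairs. Its proof uses the trees of Theorem 3 to guess on which side many nodes lie, and then corrects the guess by a minimum cut. Correcting a partition in this way is in the spirit of Andersen and Lang [1].

**Theorem 5.** Let a graph with weights $w\ge0$, a list of pairs, $K>0$ and $0<\eta\le1$ be given, and put $\beta=576\alpha^3/\eta$. Let $p$ be the largest number of pairs separated by a cut of weight at most $K$. In polynomial time, one can find a cut of weight at most $(1+\eta)K$ that separates at least $p/\beta$ pairs.

**Proof.** For each tree $T$ of Theorem 3, we form candidates of two kinds.

*First kind.* A tree edge $f$ has cost $C_f$ and covers the pairs whose tree path contains $f$. Apply Theorem 4 with budget $K$ to obtain a set $Q$ of tree edges. Colour the components of $T-Q$ greedily with two colours, so that at least half of the covered pairs receive different colours. One colour class is the candidate. Every edge of its cut has a tree path that meets $Q$, so its weight is at most $\sum_{f\in Q}C_f\le K$.

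*Second kind.* Root $T$ and list its nodes in preorder. Take any two disjoint intervals $I,J$ of this list that are joined by $q\ge1$ pairs. For a set $S'$, charge a penalty $4K/q$ for each of these pairs whose end in $I$ is outside $S'$. Charge the same penalty for each whose end in $J$ is in $S'$. The candidate minimizes $w(\delta(S'))$ plus the penalties, which takes one minimum cut computation.

We also include the empty set as a candidate. Among the candidates of weight at most $(1+\eta)K$, we return one that separates the most pairs.

Assume $p\ge1$, and let $S$ have weight at most $K$ and separate $p$ pairs. Some tree $T$ satisfies $\sum_{f\in\delta_T(S)}C_f\le\alpha K$. Call an edge of $\delta_T(S)$ *small* if $C_f\le K$, and *big* otherwise. Call a pair *dirty* if its tree path contains a small edge, and *clean* otherwise. Put $\xi=\eta/(48\alpha^2)$.

Suppose first that at least $\xi p$ pairs are dirty. The small edges can be packed into at most $2\alpha+1\le3\alpha$ groups, each of cost at most $K$. One group covers at least $\xi p/(3\alpha)$ pairs. Hence the candidate of the first kind separates at least $\xi p/(12\alpha)=p/\beta$ pairs.

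Now suppose that fewer than $\xi p$ pairs are dirty. There are $b<\alpha$ big edges. They divide the preorder into at most $2b+1$ intervals, such that all nodes of one interval lie below the same big edges. At least $p/2$ pairs are clean and separated by $S$. Each of them has a big edge on its path, so it joins two different intervals. There are at most $b(2b+1)\le3\alpha^2$ choices of two intervals. Thus some $I,J$ are joined by at least $p/(6\alpha^2)$ clean separated pairs. If $q$ is the number of all pairs joining $I$ and $J$, then $q\ge p/(6\alpha^2)$. Fewer than $\xi p\le\eta q/8$ of these $q$ pairs are dirty.

Let $\{x,y\}$ be a clean separated pair and $\{x',y'\}$ any clean pair, with $x,x'\in I$ and $y,y'\in J$. Their tree paths contain the same nonempty set of big edges. Let $z$ be an end of one of these edges. The paths from $x$ to $z$ and from $x'$ to $z$ contain no small edge, and they contain the same big edges. So $x$ and $x'$ are on the same side of $S$. The same holds for $y$ and $y'$.

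Therefore one of $S$ and $N\setminus S$ pays penalties only for dirty pairs. It pays at most $2(\eta q/8)(4K/q)=\eta K$. So the candidate for $I,J$ has weight plus penalties at most $(1+\eta)K\le2K$. It pays at most $q/2$ penalties, and hence separates at least $q/2\ge p/\beta$ pairs. □

## 4. EXCHANGING THE OUTER PARTS OF CUTS

Let $X$ be a set of nodes whose boundary has small capacity. We show that the cuts of a laminar family meet this boundary in only a few essentially different ways, and that cuts which meet it alike can exchange their parts outside $X$. Describing part of a network by its behaviour on a boundary is the idea behind mimicking networks (see [4]). Here only one laminar family has to be represented, and a small additive error is allowed.

### 4.1. *Chains in a laminar family*

**Lemma 6.** Let $\mathcal L$ be a laminar family on $N$, let $\nu\ge0$ be node weights, and let $\gamma>0$. The members with $\nu(S)\ge\gamma$ can be divided in polynomial time into at most $2\nu(N)/\gamma$ chains under inclusion, so that $\nu(S\triangle S')<\gamma$ for any $S,S'$ in the same chain.

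**Proof.** Define the *rank* of $S$ as $\lfloor\nu(S)/\gamma\rfloor$, and consider the members of positive rank. Call two of them *related* if they intersect and have the same rank.

This is an equivalence relation. Indeed, suppose that disjoint sets $S,S''$ are both related to a set $S'$ of rank $i$. By laminarity, both are contained in $S'$. Then $\nu(S')\ge2i\gamma\ge(i+1)\gamma$, a contradiction. Each class is a chain, and the values of $\nu$ on it differ by less than $\gamma$.

It remains to count the classes. Represent each by its largest set. If one representative properly contains another, it has a larger rank. We claim that a representative of rank $i$ contains at most $2i-1$ representatives, including itself. Let the maximal representatives properly contained in it have ranks $i_1,\dots,i_d$. Each of these ranks is less than $i$, and their sum is at most $i$. By induction, the count is at most $1+\sum_l(2i_l-1)$. This is at most $2i-1$ in each of the cases $d=0$, $d=1$ and $d\ge2$. Summing over the maximal representatives, which are disjoint, proves the lemma. □

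### 4.2. *The exchange*

Fix $X\subseteq N$ and edge weights $w\ge0$. Define

$$S\oplus S'=(S\cap X)\cup(S'\setminus X),\qquad \mathrm{out}(S)=w\big(\delta(S)\cap E[N\setminus X]\big).$$

**Lemma 7.** Suppose that, for every node $x$, the number $\nu(x)$ is at least the total weight of the edges of $\delta(X)$ at $x$. Then, for all $S,S'\subseteq N$,

$$w(\delta(S\oplus S'))\le w(\delta(S))+\mathrm{out}(S')-\mathrm{out}(S)+\nu(S\triangle S').$$

**Proof.** On $E[X]$, the cut $S\oplus S'$ has the same edges as $S$. On $E[N\setminus X]$, it has the same edges as $S'$. An edge of $\delta(X)$ that lies in $\delta(S\oplus S')$ but not in $\delta(S)$ has its end outside $X$ in $S\triangle S'$. □

## 5. A POLYNOMIAL TIME ALGORITHM

### 5.1. *One round*

The algorithm works in rounds. A round receives $r\ge1$ pairs and a number $B>0$. We will show that it settles a quarter of the pairs whenever some set of cost at most $B$ satisfies (1).

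Let $\mu(x)$ be the number of pairs that contain the node $x$, so that $\mu(N)=2r$. Put $L=\lceil\log_2(2r)\rceil$ and $\eta=\varepsilon/6$. Let $a=O(L)$, $a\ge1$, bound the factor in Theorem 2, and let $\beta$ be as in Theorem 5. Define

$$\sigma=\frac{8LB}{r},\qquad \theta_j=\frac{2^{j+1}L\sigma}{\eta k},\qquad \Gamma=4aLrk,\qquad M=\frac{1536\,aL^2}{\eta^2}. \tag{5}$$

Step 1 of Algorithm 1 builds partitions $P_L=\{N\},P_{L-1},\dots,P_0$ of $N$, each refining the one before. The members of $P_h$ are the *clusters of level $h$*. A set that occurs at several levels is regarded as a different cluster at each of them. The *parent* of a cluster of level $h<L$ is the cluster of level $h+1$ that contains it.

Let $X$ be a cluster of level $h$, with successive parents $X=X_h\subseteq X_{h+1}\subseteq\dots\subseteq X_L=N$. Define

$$v_X(e)=\begin{cases}u_e,& e\in E[X],\\ w_g(e),& e\in E[X_{g+1}]\setminus E[X_g],\quad h\le g<L.\end{cases}$$

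Thus, the farther an edge is from $X$ in the hierarchy, the more its capacity is truncated. At level $L$ we have $v_N=u$. For $j<h$, let $v_{X,j}$ be equal to $w_j$ on $E[X]$ and to $v_X$ elsewhere. All these weights are at most $u$.

Let $R_1$ be the set of edges removed in Step 1. For a cluster $X$ and any node $x\in N$, let $\nu_X(x)$ be the total capacity of the edges of $\delta(X)\setminus R_1$ at $x$. Lemma 7 then applies, with $\nu=\nu_X$, in every subgraph of $G-R_1$ and for all weights that are at most $u$.

Step 2 selects cuts and pays only for their parts within a cluster. Step 3 pays for the outer parts, one level at a time.

> **Begin**
>
> Let $R:=\emptyset$ and $P_L:=\{N\}$. All pairs are unmarked.
>
> **Step 1.** For $j=L-1,\dots,0$:
> - Let $P_j:=P_{j+1}$.
> - Apply Theorem 2 to the subgraph induced by each $X\in P_j$, with weights $w_j$ and $\mu$, provided that $\mu$ is positive on at least two nodes of $X$. If the returned set $A$ satisfies $w_j(\delta(A)\cap E[X])\le 2ak\,2^{-j}\min\{\mu(A),\mu(X\setminus A)\}$, replace $X$ by $A$ and $X\setminus A$. Continue with the new sets until no set is split.
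> - Let $E_j$ be the set of edges whose ends lie in the same cluster of $P_{j+1}$ but in different clusters of $P_j$. Add the $j$-cheap edges of $E_j$ to $R$.
>
> Let $R_1:=R$.
>
> **Step 2.** For each cluster $Y$ of level $h\ge1$ and each $j=0,\dots,h-1$, repeat:
> - Apply Theorem 5 to $G-R_1$ with weights $v_{Y,j}$, budget $K=(1+3\eta)k$ and the unmarked pairs inside $Y$. Let $S$ be the returned cut.
> - If $S$ separates fewer than $2^j/(M\beta)$ of these pairs, go to the next choice of $(Y,j)$.
> - Otherwise, *mark at $Y$* those that it separates, and add the $j$-cheap edges of $\delta(S)\cap E[Y]$ to $R$.
>
> **Step 3.** For $h=1,\dots,L-1$ and each $X\in P_h$, with parent $Y$:
> - Let $H:=G-R$, with weights $v_X$. Compute the family of Theorem 1 for $H$, and keep its members of weight at most $2k$.
> - Apply Lemma 6 to these members, with $\nu=\nu_X$ and $\gamma=\eta k/L$.
> - In each chain, choose a set $S^*$ with the least value of $\mathrm{out}$, measured in $H$ with respect to $X$. Add the $h$-cheap edges of $\delta(S^*)\cap E[Y\setminus X]$ to $R$.
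>
> **End.**

Algorithm 1. One round.

The algorithm takes polynomial time. In particular, each repetition in Step 2 either marks a pair or ends its loop.

### 5.2. *Feasibility and cost*

The three lemmas of this subsection hold for every $B>0$.

**Lemma 8.** Let $0\le j<L$.

a. If $X\in P_j$, $S\subseteq N$ and $w_j(\delta(S)\cap E[X])\le2k$, then $\min\{\mu(X\cap S),\mu(X\setminus S)\}<2^j$.

b. $w_j(E_j)\le\Gamma/2^j$.

c. $\sum_{X\in P_j}\nu_X(N)\le8\Gamma/2^j$.

**Proof.**

a. We may assume that the minimum is positive. Since $X$ was not split, Theorem 2 shows that every cut of $X$ has ratio greater than $2k\,2^{-j}$. The claim follows.

b. Charge the weight of each split to the units of $\mu$ on its smaller side. A unit is charged at most $2ak\,2^{-j}$ each time. It is charged at most $L$ times, because the $\mu$-weight of its set is at least halved each time. There are $2r$ units.

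c. An edge between two clusters of $P_j$ belongs to $E_g$ for some $g\ge j$. If it is not in $R_1$, then $u_e=w_g(e)$, and it contributes $4u_e$ to the sum. By (b), the sum is at most $4\sum_{g\ge j}\Gamma/2^g\le 8\Gamma/2^j$. □

**Lemma 9.** At the end of Algorithm 1, every marked pair has $\lambda_{G-R}(s_i,t_i)\le(1+\varepsilon)k$.

**Proof.** Put $K_h=(1+5\eta)k+(h-1)\eta k/L$. For $1\le h\le L$, we have $K_h\le(1+\varepsilon)k\le2k$.

Fix a marked pair. Say that it is *settled at* a cluster $X$ of level $h$ if it is inside $X$ and is separated by a cut of $v_X$-weight at most $K_h$ in $G-R$. This property persists when $R$ grows.

Suppose that the pair is marked at $Y$ by the cut $S$, with index $j$. The $v_{Y,j}$-weight of $S$ in $G-R_1$ is at most $(1+\eta)(1+3\eta)k\le(1+5\eta)k$. The edges of $\delta(S)\cap E[Y]$ that are not removed have $w_j(e)=u_e$. So the pair is settled at $Y$.

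Now suppose that the pair is settled at a cluster $X$ of level $h<L$ when Step 3 reaches $X$. We show that it becomes settled at the parent $Y$ of $X$. Some member $S$ of the computed family separates the pair and has weight at most $K_h$ in $H$. If $\nu_X(S)<\gamma$, put $S^*=\emptyset$. Otherwise, let $S^*$ be the set chosen in the chain of $S$. In both cases,

$$\mathrm{out}(S^*)\le\mathrm{out}(S)\quad\text{and}\quad\nu_X(S\triangle S^*)<\gamma.$$

By Lemma 7, the cut $S\oplus S^*$ has $v_X$-weight at most $K_h+\gamma=K_{h+1}$ in $H$. It separates the pair, because the pair is inside $X$.

The weights $v_X$ and $v_Y$ differ only on the $h$-cheap edges of $E[Y]\setminus E[X]$. Consider such an edge in the cut $S\oplus S^*$. If it has an end in $X$, it belongs to $E_h$ and was removed in Step 1. Otherwise, it belongs to $\delta(S^*)\cap E[Y\setminus X]$ and is removed now. Hence the pair is settled at $Y$.

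By induction, the pair is finally settled at the cluster $N$ of level $L$, where $v_N=u$. □

**Lemma 10.** At the end of Algorithm 1, $c(R)=O(\varepsilon^{-4}L^5\log^3n)\,B$.

**Proof.** Put $\Lambda=rk\theta_0=16L^2B/\eta$. We apply (3) to each step.

By Lemma 8(b), Step 1 costs at most $\sum_j\theta_j\Gamma/2^j=4aL^2\Lambda$.

In Step 2, a cut accepted with index $j$ adds cost at most $2k\theta_j$ and marks at least $2^j/(M\beta)$ pairs. So Step 2 costs at most $2M\beta\Lambda$.

By Lemmas 6 and 8(c), Step 3 has at most $16\Gamma L/(2^h\eta k)$ chains at level $h$. Each adds cost at most $2k\theta_h$, since $v_X=w_h$ on $E[Y\setminus X]$. So Step 3 costs at most $128aL^3\Lambda/\eta$.

The lemma follows from $a=O(L)$, $M=O(L^3/\eta^2)$, $\beta=O(\eta^{-1}\log^3n)$ and $L=O(\log n)$. □

### 5.3. *The number of marked pairs*

In this subsection, assume that a set $F$ satisfies (1) and $c(F)\le B$. By Theorem 1 for $G-F$, there is a laminar family of sets $S_i$ such that

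$$s_i\in S_i,\qquad t_i\notin S_i,\qquad u(\delta(S_i)\setminus F)\le k. \tag{6}$$

Here we exchange the names $s_i$ and $t_i$ when necessary.

Call pair $i$ *good* if there is a cluster $X$ of some level $j<L$, with parent $Y$, such that

$$s_i\in X,\qquad t_i\in Y\setminus X,\qquad v_{Y,j}(\delta(S_i))\le(1+\eta)k. \tag{7}$$

The cluster $X$ is then unique, and we say that the pair *belongs to* $X$.

**Lemma 11.** At least $r/2$ pairs are good.

**Proof.** Let $X_h(i)$ be the cluster of level $h$ that contains $s_i$. Say that pair $i$ *passes* level $h$ if it is inside $X_h(i)$ and

$$c\big(F\cap\delta(S_i)\cap E[X_h(i)]\big)\le\sigma2^h. \tag{8}$$

Every pair passes level $L$, since $\sigma2^L\ge B$. For $h<L$, say that the pair *reaches* level $h$ if it passes all higher levels and is inside $X_h(i)$. It *fails* at level $h$ if it reaches this level but does not pass it.

Suppose that pair $i$ reaches level $h$, and let $X=X_h(i)$. By (4), (6) and inequality (8) at level $h+1$,

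$$w_h(\delta(S_i)\cap E[X])\le k+\sigma2^{h+1}/\theta_h=k+\eta k/L\le2k.$$

By Lemma 8(a), one of the sets $X\cap S_i$ and $X\setminus S_i$ has $\mu$-weight less than $2^h$. Call it $Z_i$. It contains $s_i$ or $t_i$, so $\mu(Z_i)\ge1$. In particular, no pair reaches level 0.

For $1\le h<L$, we define disjoint *blocks* within each $X\in P_h$. If $\mu(X)<2^{h+1}$, the only block is $X$ itself. Otherwise, consider the sets $Z_i$ of the pairs inside $X$ that reach level $h$. Since the sets $S_i$ are laminar, any two sets $Z_i$ are disjoint, or nested, or have union $X$. The last case is excluded by $\mu(X)\ge2^{h+1}$. So the maximal sets $Z_i$ are disjoint, and we take them as the blocks.

In both cases, each block has $\mu$-weight less than $2^{h+1}$, and each $Z_i$ lies in a block. If pair $i$ fails at level $h$, the edges of $F$ with an end in that block cost more than $\sigma2^h$. An edge meets at most two blocks of level $h$, so there are at most $2B/(\sigma2^h)$ such blocks. Every failing pair has a node in one of them. Hence at most $4B/\sigma=r/(2L)$ pairs fail at level $h$, and at most $r/2$ pairs fail in total.

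Take a pair that never fails. It does not reach level 0. So there is a level $j<L$ such that it passes all levels above $j$ and is not inside $X_j(i)$. Let $X=X_j(i)$ and $Y=X_{j+1}(i)$. By (6), (8) and the definition of $v_{Y,j}$,

$$v_{Y,j}(\delta(S_i))\le k+\sum_{h=j+1}^{L}\frac{\sigma2^h}{\theta_{h-1}}\le(1+\eta)k.$$

Thus the pair is good. □

**Lemma 12.** Algorithm 1 marks at least $r/4$ pairs.

**Proof.** In this proof, all cuts are taken in $G-R_1$, which preserves (6) and (7). By Theorem 5 and the stopping rule, the following holds after Step 2.

(∗) Let $Y$ be a cluster of level greater than $j$. A cut of $v_{Y,j}$-weight at most $(1+3\eta)k$ separates fewer than $2^j/M$ unmarked pairs inside $Y$.

Call a good pair $i$ that belongs to $X$ *wide* if $\nu_X(S_i)\ge\eta k$, and *narrow* otherwise. We show that at most $r/8$ pairs of each kind are unmarked.

*Wide pairs.* Fix $X\in P_j$ with parent $Y$, and use the weights $v_{Y,j}$. Apply Lemma 6, with $\nu=\nu_X$ and $\gamma=\eta k$, to the sets $S_i$ of the wide pairs that belong to $X$. Divide each chain into *groups* according to the value of $\lfloor\mathrm{out}(S_i)/(\eta k)\rfloor$, where $\mathrm{out}$ is taken with respect to $X$. Since $\mathrm{out}(S_i)\le2k$, a chain has at most $3/\eta$ groups.

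Let $S^+$ and $S^-$ be the largest and the smallest set of a group. By Lemma 7 and (7), the cut $S^+\oplus S^-$ has weight at most

$$(1+\eta)k+\eta k+\eta k=(1+3\eta)k.$$

It separates every pair $i$ of the group. Indeed, $s_i\in S_i\cap X\subseteq S^+\cap X$, while $t_i$ is neither in $X$ nor in $S^-\subseteq S_i$. These pairs are inside $Y$, so by (∗) fewer than $2^j/M$ of them are unmarked.

By Lemmas 6 and 8(c), the number of groups at level $j$ is at most

$$\frac{16\Gamma}{2^j\eta k}\cdot\frac3\eta=\frac{192\,aLr}{\eta^2\,2^j}.$$

Summing over the $L$ levels, at most $192aL^2r/(\eta^2M)=r/8$ wide pairs are unmarked.

*Narrow pairs.* For each cluster $X$, take the maximal sets among the sets $S_i\cap X$ of the narrow pairs that belong to $X$. Let $\mathcal Z$ be the collection of these sets over all clusters. Every narrow pair is separated by a member of $\mathcal Z$, since $s_i\in S_i\cap X$ and $t_i\notin X$. The members that come from one level are disjoint. So, writing $f(Z)=c(F\cap\delta(Z))$, we have

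$$\sum_{Z\in\mathcal Z}f(Z)\le2LB. \tag{9}$$

Each $Z\in\mathcal Z$ has the form $S_i\oplus\emptyset$, with $\nu_X(S_i)<\eta k$. Lemma 7, applied in $G-R_1-F$ with weights $u$, gives

$$u(\delta(Z)\setminus F)\le(1+\eta)k.$$

Let $g\ge0$ be the least index with $f(Z)\le\eta k\theta_g$. Since $\eta k\theta_{L-1}=2^LL\sigma\ge B$, we have $g<L$. By (4), $w_g(\delta(Z))\le(1+2\eta)k$.

Now apply (∗) to the cluster $N$ of level $L$, for which $v_{N,g}=w_g$. The set $Z$ separates fewer than $2^g/M$ unmarked pairs. If $g=0$, it separates none. If $g\ge1$, then $f(Z)>\eta k\theta_{g-1}=2^gL\sigma$. In both cases, it separates at most $f(Z)/(L\sigma M)$ unmarked pairs. By (9), the number of unmarked narrow pairs is at most

$$\frac{2B}{\sigma M}=\frac{r}{4LM}\le\frac r8.$$

By Lemma 11, at least $r/2-r/8-r/8=r/4$ pairs are marked. □

### 5.4. *The main theorem*

If the empty set satisfies (1), there is nothing to do. Otherwise, let $c^*$ be the least edge cost such that the set of all edges of cost at most $c^*$ satisfies (1). It can be found by maximum flow computations, and $c^*\le\mathrm{OPT}\le mc^*$.

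> **Begin**
>
> For $B=2^lc^*$, where $l=0,1,\dots,\lceil\log_2m\rceil$, make the following *run*:
> - Start with the list of all pairs.
> - While the list is not empty, apply Algorithm 1 to the original network $G$, the current list and $B$. If it marks less than a quarter of the list, abandon the run. Otherwise, delete the marked pairs from the list.
> - If the list becomes empty, record the union of the sets $R$ found in the run.
>
> Return the cheapest recorded set.
>
> **End.**

Algorithm 2. Approximating the most vital edges.

**Theorem 13.** Let an undirected network with arbitrary positive capacities and costs, $r$ pairs, a threshold $k>0$ and $0<\varepsilon\le1$ be given. Algorithm 2 runs in polynomial time and returns a set of cost $O(\varepsilon^{-4}\log^6(2r)\log^3n)\cdot\mathrm{OPT}$. After its removal, every pair has maximum flow at most $(1+\varepsilon)k$.

**Proof.** A run has $O(\log(2r))$ rounds, and there are $O(\log(2m))$ runs. So the time is polynomial. By Lemma 9, every recorded set gives the stated bound on the flows.

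One run has $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. An optimal set satisfies (1) for every sublist of the pairs, so by Lemma 12 this run is not abandoned. By Lemma 10, each of its rounds costs $O(\varepsilon^{-4}\log^5(2r)\log^3n)\cdot\mathrm{OPT}$. □

**Corollary 14.** In an undirected network with unit capacities, arbitrary positive costs and an integer threshold $k\ge1$, a set that satisfies (1) and has cost $O(k^4\log^6(2r)\log^3n)\cdot\mathrm{OPT}$ can be found in polynomial time.

**Proof.** Take $\varepsilon=1/(2k)$. The remaining maximum flow values are integers that are at most $k+1/2$. □

The next corollary gives each pair its own threshold, and states the result for the τ-network.

**Corollary 15.** Let all capacities of an undirected network equal $U$, and let $d_1,\dots,d_r\ge0$ and $0<\tau<U$ be given. Let $\mathrm{OPT}'$ be the least cost of a set $F$ with $\lambda_{G-F}(s_i,t_i)\le d_i$ for all $i$. In polynomial time, one can find a set of cost

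$$O\big((U/\tau)^5\log(2m)\log^6(2r)\log^3n\big)\cdot\mathrm{OPT}'$$

whose removal from the τ-network leaves maximum flow at most $d_i$ for each pair $i$.

**Proof.** Put $k_i=\lfloor d_i/U\rfloor$ and $\varepsilon=\tau/(3U)$. The condition on $F$ says that pair $i$ retains at most $k_i$ edge-disjoint paths. Pairs with $k_i\ge m$ can be ignored.

Divide the other pairs with $k_i\ge1$ into $O(\varepsilon^{-1}\log(2m))$ classes, within each of which the values $k_i$ differ by a factor of at most $1+\varepsilon$. Apply Theorem 13 to each class, with unit capacities and the largest $k_i$ of the class as threshold. Treat the pairs with $k_i=0$ as one more class, with threshold $1/4$. The optimum of each class is at most $\mathrm{OPT}'$, so the union of the returned sets has the stated cost.

After its removal, pair $i$ has at most $(1+\varepsilon)^2k_i\le(1+\tau/U)k_i$ edge-disjoint paths. Its maximum flow in the τ-network is therefore at most $(U-\tau)(1+\tau/U)k_i\le Uk_i\le d_i$. □

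**Example 1.** This example shows why the outer parts of cuts have to be shared. Take nodes $0,1,\dots,r$ with $r\ge2$, unit capacities, an integer $k\ge1$ and $\varepsilon<1$. For each $i$, join $i-1$ and $i$ by a bundle of $k$ parallel edges of cost $rk$ each, and let $\{i-1,i\}$ be a pair. Join $0$ and $r$ by $k$ parallel edges of cost 1. Removing these last edges is optimal, so $\mathrm{OPT}=k$, and the optimal cost per pair is $k/r$.

Suppose that we choose one cut and remove all but at most $(1+\varepsilon)k$ of its edges. If an expensive edge is removed, the cost per separated pair is at least $k$. Otherwise, the cut crosses only one expensive bundle. It then separates one pair, and at least $(1-\varepsilon)k$ cheap edges must be removed. So every single cut costs at least $(1-\varepsilon)r$ times the optimal cost per pair.

Now let $X$ be an interval of nodes that contains neither $0$ nor $r$. The cuts $\{0,\dots,i-1\}$ of the pairs inside $X$ all have the same part outside $X$, and this part contains the cheap edges. One removal serves all of these cuts. Lemmas 6 and 7 extend this sharing to general networks, with a few outer parts in place of one.
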